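# Trading Oracle Calls for Regret on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning over $N=2^d$ experts placed on the vertices of the hypercube, given an offline optimization oracle that accepts a linear perturbation. Agarwal, Gonen and Hazan [1] showed that one call per round makes this problem learnable in $\mathrm{poly}(d)$ rounds. We determine what further calls buy. For every budget $Q$ from polynomial up to $2^d$, the optimal regret is $\min\{T,\,d\sqrt{T/\log Q}\}$, up to a factor polylogarithmic in $d/\log Q$. In particular, for polynomial horizons the minimax rate $O(\sqrt{T\log N})$ is attainable with $N^{\delta}$ calls for every fixed $\delta>0$, but not with $N^{o(1)}$ calls. As an application we bound the parallel complexity of solving zero-sum games by perturbed best responses.

## 1 Introduction

An offline optimization oracle solves statistical learning outright. For a class of $N$ hypotheses, one call on $O(\log N/\epsilon^2)$ samples gives excess risk $\epsilon$, and further calls cannot improve this sample size. Online learning behaves differently. Hazan and Koren [8] proved that with the same oracle it takes time $\tilde\Theta(\sqrt N)$.

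Agarwal, Gonen and Hazan [1] found a way around this barrier. They name the experts by strings of $d=\log_2N$ bits and let the learner add a linear function of these bits to the oracle's objective. Follow-the-Perturbed-Leader (FTPL) then learns in $\mathrm{poly}(d,1/\epsilon)$ rounds with one call per round. Their complexity measure adds rounds and calls together, but the two resources are not alike: a round costs a data point and a possible mistake, while a call costs only computation.

In this paper we ask for the exchange rate between them. The best known bound for FTPL is $O(d^2/\epsilon^2)$ rounds, whereas exponential weights needs $O(d/\epsilon^2)$ rounds and reads all $2^d$ losses. We show that these are the two ends of a single optimal curve,
$$(\text{rounds})\times\log(\text{calls})\approx d^2/\epsilon^2 .$$
Thus the exponential gap of [8] returns once the online learner is asked to be as economical with data as the statistical one.

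### 1.1 Setting and Main Result

#### 1.1.1 Basic definitions

The decision set is $\mathcal W=\{0,1\}^d$. An adversary fixes arbitrary losses $\ell_1,\dots,\ell_T:\mathcal W\to[0,1]$ in advance. These are $1$-Lipschitz in the $\ell_1$-norm, so the assumptions of [1] hold with $G=D=1$. In round $t$ a randomized learner plays $w_t$, and its regret is $\sum_t\ell_t(w_t)-\min_w\sum_t\ell_t(w)$. Playing a point of $[0,1]^d$ under the multilinear extension used in [1] amounts to playing a random vertex, so we work with vertices throughout.

#### 1.1.2 The oracle model

Before round $t$, the learner has access to $\ell_1,\dots,\ell_{t-1}$ only through two oracles.

1. The **value oracle** maps an index $i<t$ and a vertex $w$ to $\ell_i(w)$.
2. The **optimization oracle** maps indices $i_1,\dots,i_k<t$ and a vector $\sigma\in\mathbb R^d$ to a minimizer over $\mathcal W$ of $\sum_j\ell_{i_j}(w)-\sigma^\top w$.

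All other computation is free. Let $\mathrm{Reg}(d,T,Q)$ be the least worst-case expected regret of a learner that makes at most $Q$ calls in total. Our upper bound holds for any tie-breaking rule. Our lower bound uses lexicographic tie-breaking, and it holds even if the learner may replace the sum of losses by an arbitrary function of $(\ell_1(w),\dots,\ell_{t-1}(w))$.

#### 1.1.3 Main result

**Theorem 1.** *There is an absolute constant $C$ such that for all $d,T\ge2$ and $Q\ge(dT)^8$, with $\lambda=\min\{d,\ln Q\}$,*
$$\frac{\min\{T,\;d\sqrt{T/\lambda}\}}{C\ln^C(ed/\lambda)}\;\le\;\mathrm{Reg}(d,T,Q)\;\le\;\min\{T,\;9d\sqrt{T/\lambda}\}.$$

Solving for $Q$ gives the price of coming within a factor $\alpha$ of the minimax rate.

**Corollary 1.** *Let $T\ge d^2$, $Q\ge(dT)^8$ and $\alpha\ge9$. Regret $\alpha\sqrt{dT}$ is attainable if $\ln Q\ge81d/\alpha^2$, and only if $\ln Q\ge d/(\alpha^2\,\mathrm{polylog}\,\alpha)$.*

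Section 5 gives a consequence for games.

### 1.2 Related Work

**Follow-the-perturbed-leader.** The algorithm of [1] extends that of Kalai and Vempala [9]. Suggala and Netrapalli [15] improved its regret to $O(d^{3/2}\sqrt T)$ in our normalization. On the cube, the Generalized FTPL of Dudík et al. [6], with the bits as its translation matrix, gives $O(d\sqrt T)$. Gaussian perturbations are analyzed in [7, Theorem 14.2] through the Gaussian width of the domain, which for the cube is of order $d$. We know of no earlier bound below $d\sqrt T$ with a subexponential number of calls.

**Lower bounds for oracle-efficient learning.** The bound of [8] does not allow linear perturbations. Attias, Hanneke and Ramaswami [2] study trade-offs between regret and oracle calls in a different setting.

The closest lower bound is due to Wu [16]. He shows that realizable transductive learning with polynomially many weighted ERM calls incurs $\Omega(\sqrt{T\log N})$ mistakes. Several devices that we use appear in his proof: recursive composition, decoys that meet every large halfspace, lexicographic refinement of ties, and comparison with a reference execution. In his model each coordinate is predicted once, so the number of mistakes cannot exceed the dimension of the linear objective, and exponential budgets are not treated. We need almost the square of the dimension, with the right dependence on every budget. To pass from mistakes to regret we use blocks of noisy labels, as in [4].

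**Isolation.** A random linear term separates the best solution of a binary problem from the runner-up [12, 3], and Röglin and Teng [14] extended this to further solutions. Lemma 3 is a partition-function form of this principle, proved by the induction familiar from the Sauer–Shelah lemma. We list the best solutions by Lawler's method [10].

### 1.3 Overview and Techniques

#### 1.3.1 Using more than one leader

FTPL adds enough noise to isolate a single leader. We add less noise, enough to concentrate the exponential weights on $q$ leaders, and list those leaders with the oracle. This reduces the regret by a factor of order $\sqrt{\log q}$.

#### 1.3.2 Why standard lower bounds do not work

Halving the set of good experts forces only $d$ mistakes. To force more, the adversary must keep future good experts hidden behind present ones, for every linear objective the learner tries. They cannot be hidden inside a convex hull, because every point of the cube is extreme.

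Random sets do hide one another if each is sparser than its predecessor by a factor $e^{\Theta(\Lambda)}$, where $\Lambda\approx\log Q$. However, this gives only about $d/\Lambda$ layers, each worth about $\Lambda$ mistakes, and the total is again $d$.

#### 1.3.3 Layers within layers

We replace the points of these layers by clusters. Each cluster is defined by sparse parity constraints and looks to the oracle like an $n$-dimensional cube. The key fact is that, for *every* halfspace, meeting a random cluster is only $e^{O(k^2/n)}$ times more likely than containing a $k$-dimensional subcube of it, up to an exponentially small error.

For $k\approx\sqrt{n\Lambda}$ this factor is one that we pay between layers anyway. We can therefore repeat the construction inside every cluster, at scale $k$, without exposing the later clusters. The number of layers then satisfies $P(n)\approx(n/\Lambda)\,P(\sqrt{n\Lambda})$, whose solution is $(n/\Lambda)^2$.

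## 2 Preliminaries

### 2.1 Exponential weights

For a real function $f$ on a cube and $\beta>0$, write $Z_\beta(f)=\sum_w e^{-\beta(f(w)-\min f)}$. Note that $Z_\beta(f)\ge1$.

**Lemma 1** (see [5]). *Let $f_1$ be arbitrary, $f_{t+1}=f_t+\ell_t$ and $p_t\propto e^{-\beta f_t}$. Then*
$$\sum_{t=1}^T\mathbb E_{w\sim p_t}\ell_t(w)\le\min f_{T+1}-\min f_1+\frac{\ln Z_\beta(f_1)}\beta+\frac{\beta T}8 .$$

Indeed, by Hoeffding's lemma, the quantity $\min f_t-\beta^{-1}\ln Z_\beta(f_t)$ grows in round $t$ by at least $\mathbb E_{p_t}\ell_t-\beta/8$.

### 2.2 Halfspaces and subcubes

A *halfspace* of $\{0,1\}^n$ is a set of the form $\{w:c^\top w\le\theta\}$. Singletons and the whole cube are halfspaces. For $n\ge2$ there are at most $e^{n^2}$ halfspaces [13].

Order the cube by $-\sigma^\top w$, breaking ties lexicographically. This is the order given by $-\sigma^\top w+\delta\sum_i2^{-i}w_i$ for small $\delta>0$, so its initial segments are halfspaces. We call it the *$\sigma$-order*.

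A *$k$-subcube* is obtained by fixing all but $k$ coordinates. The remaining $k$ coordinates are called *free*.

### 2.3 Concentration

We use two standard bounds (see [11]).

**Lemma 2.** *(a) If $X$ is binomial and $u\ge8\,\mathbb EX$, then $\Pr[X\ge u]\le e^{-u}$.*

*(b) Let $X$ be a function of a uniform permutation of $[n]$ that changes by at most $\Delta$ under a transposition. Then $\Pr[X\le\mathbb EX-u]\le e^{-u^2/(2n\Delta^2)}$ for $u\ge0$.*

## 3 Following Many Perturbed Leaders

This section proves the upper bound of Theorem 1.

> **Algorithm 1.** Parameters: $\eta,\beta>0$ and an integer $q\ge1$.
>
> Draw $\sigma\sim(\mathrm{Exp}(\eta))^d$. For $t=1,\dots,T$:
> 1. List the $\min\{q,2^d\}$ points with the smallest values of $f_t(w)=\sum_{i<t}\ell_i(w)-\sigma^\top w$.
> 2. Play a listed point with probability proportional to $e^{-\beta f_t(w)}$.

For $q=1$ this is the single-noise version of the algorithm of [1].

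### 3.1 Listing the leaders

The oracle can minimize $f_t$ over any subcube. To pin coordinate $i$, replace $\sigma_i$ by $\pm T$. A point that violates the pin is then improved by flipping that coordinate.

Following [10], maintain a partition of the unlisted points into subcubes, together with the best point of each. List the best of these points, and split the rest of its subcube into at most $d$ subcubes. This takes at most $dq$ optimization calls per round, each followed by $t-1$ value calls to evaluate $f_t$. The total is at most $dqT^2$ calls.

### 3.2 Few points carry the weight

**Lemma 3.** *Let $f:\{0,1\}^d\to\mathbb R$, and let $\sigma$ have independent coordinates with densities at most $\eta$. Then the function $f^\sigma(w)=f(w)-\sigma^\top w$ satisfies $\mathbb E\,Z_\beta(f^\sigma)\le(1+2\eta/\beta)^d$.*

**Proof (of Theorem 1, upper bound).** The bound $T$ is trivial. For the other bound, set
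$$q=\lceil\sqrt Q\rceil,\qquad k=\min\{d,\tfrac1{16}\ln q\},\qquad \beta=\frac{4d}{\sqrt{kT}},\qquad \eta=\frac{k\beta}d .$$
Then $dqT^2\le Q$, $q\ge T^4$ and $k\ge\lambda/32$.

Let $\tau_t$ be the mass of the unlisted points under $p_t\propto e^{-\beta f_t}$. It is zero if $q\ge2^d$. Otherwise let $g_1\le g_2\le\cdots$ be the values of $f_t-\min f_t$, and put $Z=Z_{\beta/2}(f_t)$. Since $qe^{-\beta g_q/2}\le Z$,
$$\tau_t\le\sum_{j>q}e^{-\beta g_j}\le e^{-\beta g_q/2}Z\le Z^2/q .$$
As $\tau_t\le\sqrt{\tau_t}$, Lemma 3 gives
$$\mathbb E\tau_t\le e^{4k}/\sqrt q\le q^{-1/4}\le1/T.$$
Hence the expected loss of the algorithm exceeds that of playing $p_t$ by at most $1$ in total.

Now apply Lemma 1. We have $\min f_{T+1}\le\min_w\sum_t\ell_t(w)$ and $-\mathbb E\min f_1=d/\eta$. By Jensen's inequality and Lemma 3, $\mathbb E\ln Z_\beta(f_1)\le2k\le2d^2/k$. The expected regret is therefore at most
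$$\frac{3d^2}{k\beta}+\frac{\beta T}8+1=\frac54\,d\sqrt{T/k}+1\le9d\sqrt{T/\lambda}.\qquad\blacksquare$$

**Proof (of Lemma 3).** We use induction on $d$, the case $d=0$ being trivial. Write $w=(u,s)$ with $s\in\{0,1\}$, and $\sigma=(\sigma',\sigma_d)$. Put $g_s(u)=f(u,s)-\sigma'^\top u$ and $\Delta=\min g_1-\sigma_d-\min g_0$. Then
$$Z_\beta(f^\sigma)=\begin{cases}Z_\beta(g_0)+e^{-\beta\Delta}Z_\beta(g_1)&\text{if }\Delta\ge0,\\ Z_\beta(g_1)+e^{\beta\Delta}Z_\beta(g_0)&\text{if }\Delta<0.\end{cases}$$

The function $\min\{g_0,g_1-\sigma_d\}$ lies below the restriction of $f^\sigma$ to the winning half, and it has the same minimum. So in both cases the first summand is at most $Z_\beta(\min\{g_0,g_1-\sigma_d\})$. Conditioning on $\sigma_d$ and using induction, its expectation is at most $(1+2\eta/\beta)^{d-1}$.

Given $\sigma'$, the variable $\Delta$ has density at most $\eta$. The second summand therefore has conditional expectation at most $(\eta/\beta)(Z_\beta(g_0)+Z_\beta(g_1))$. Applying induction to $g_0$ and $g_1$ finishes the proof. $\blacksquare$

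## 4 The Lower Bound

### 4.1 Main Lemma

Given sets $V_1,\dots,V_P\subseteq\mathcal W$, which may overlap, write $U_p=\bigcup_{p'>p}V_{p'}$. Let $\mathrm{rank}(w)$ be the largest $p$ with $w\in V_p$, or $0$ if there is none. The next lemma says that a halfspace is unlikely to reach a later layer unless it contains many points of the current one.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $d\ge2$ and $\ln d\le\Lambda\le d/C_1$. Then there are an integer $P$ with*
$$\frac{(d/\Lambda)^2}{C_1\ln^{C_1}(d/\Lambda)}\le P\le d^2$$
*and random sets $V_1,\dots,V_P\subseteq\{0,1\}^d$, each of size at least $e^{4\Lambda}$, such that the following holds for every $p$. If a halfspace $H$ is determined by $V_1,\dots,V_p$ and by randomness independent of all the layers, then*
$$\Pr\big[\,|H\cap V_p|<e^{4\Lambda}\ \text{ and }\ H\cap U_p\ne\emptyset\,\big]\le2e^{-\Lambda}.\tag{1}$$

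We take $C_1$ large, so the hypothesis forces $d$ to be large.

**Proof (of Theorem 1, lower bound).** Let $\Lambda=2\ln Q$, and suppose first that $\Lambda\le d/C_1$. We construct a random loss sequence on which every learner has large expected regret.

*The losses.* Draw the layers of Lemma 4 and put $b=\lfloor\Lambda\rfloor$. Independently draw a uniformly random map $\kappa:\mathcal W\to\{\pm1\}^b$ and uniform vectors $y_1,\dots,y_P\in\{\pm1\}^b$.

Let $\mathcal K$ be the event that $\kappa$ maps $H\cap V_p$ onto $\{\pm1\}^b$ for every $p$ and every halfspace $H$ with $|H\cap V_p|\ge e^{4\Lambda}$. Since $e^{3\Lambda}\ge d^3$, a union bound gives
$$\Pr[\mathcal K^c]\le d^2e^{d^2}2^b\exp(-e^{3\Lambda})\le e^{-\Lambda}.$$

For $p\le P$ and $s\le b$ define
$$x_{p,s}(w)=\begin{cases}y_{p,s}&\text{if }\mathrm{rank}(w)>p,\\ \kappa_s(w)&\text{if }\mathrm{rank}(w)=p,\\ 0&\text{if }\mathrm{rank}(w)<p.\end{cases}$$
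Put $S=\min\{Pb,T\}$, $B=\lfloor T/S\rfloor$ and $\gamma=1/(4\sqrt B)$. Give a block of $B$ rounds to each of the first $S$ pairs $(p,s)$ in lexicographic order. The blocks with first index $p$ form *phase $p$*. In round $t$ of block $(p,s)$, draw a fresh sign $\xi_t$ with mean $\gamma y_{p,s}$ and set
$$\ell_t(w)=\tfrac12\big(1-\xi_t\,x_{p,s}(w)\big).$$
Any remaining rounds have zero loss.

Call a point *perfect* in a block if $x_{p,s}(w)=y_{p,s}$. On $\mathcal K$, some point of $V_P$ has $\kappa(w)=y_P$, and this point is perfect in every block. Hence
$$\mathbb E\min_w\sum_t\ell_t(w)\le SB\,\frac{1-\gamma}2+Te^{-\Lambda}.\tag{2}$$

*The reference run.* Fix $p$. Delete the layers after $V_p$, and recompute the ranks and losses with the same $\kappa,y,\xi$. Run the learner on these losses, with the same coins, to the end of phase $p$. This *reference run* depends on the layers only through $V_1,\dots,V_p$.

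For an optimization call of this run with perturbation $\sigma$, let $z$ be the first point in the $\sigma$-order satisfying $z\in V_p$ and $\kappa(z)=y_p$. Let $H$ be the halfspace of points strictly before $z$, or the whole cube if there is no such $z$. On $\mathcal K$, the point $z$ exists. Also on $\mathcal K$ we have $|H\cap V_p|<e^{4\Lambda}$, because $\kappa$ omits $y_p$ on that set.

Apply (1) to each such $H$, and to each singleton that the reference run plays, evaluates or receives as an answer. Except with probability
$$e^{-\Lambda}+2(T+2Q)e^{-\Lambda}\le7Qe^{-\Lambda},$$
the event $\mathcal K$ holds and all these sets avoid $U_p$.

In that case the true run coincides with the reference run through phase $p$. Indeed, points outside $U_p$ have the same losses in both runs, so value calls and incurred losses agree. Consider an optimization call with reference answer $\tilde w\notin U_p$. Under the true losses, $\tilde w$ still beats every other point outside $U_p$. A point $w\in U_p$ is perfect through phase $p$ under the true losses, and so is $z$ under the reference losses. Since $w\notin H$, the true objective of $w$ is no better than the reference objective of $z$, including the tie-break. The latter is no better than that of $\tilde w$. So the true answer is also $\tilde w$.

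*The learner's loss.* Fix a round $t$ of block $(p,s)$. Let $X\in[-1,1]$ be the reference value of $x_{p,s}$ at the point played by the reference run. Condition on everything except $y_{p,s}$ and the signs of this block. No point has reference rank above $p$, so $X$ is a function of the earlier signs of the block alone.

The two possible laws of these signs have KL divergence at most $4B\gamma^2=1/4$. By Pinsker's inequality their total variation distance is at most $1/2$. Therefore
$$\mathbb E[\xi_tX]=\gamma\,\mathbb E[y_{p,s}X]\le\gamma/2 .$$
The expected loss of the true run in this round is thus at least $\frac12-\frac\gamma4-7Qe^{-\Lambda}$. Together with (2) and $B\ge T/(2S)$, this shows that the expected regret is at least
$$\frac{SB\gamma}4-8QTe^{-\Lambda}\ge\frac{\sqrt{ST}}{23}-\frac{8T}Q\ge\frac{\sqrt{ST}}{30}.$$
Since $\Lambda=2\lambda$ and $b\ge\lambda$, the bound on $P$ gives the claim.

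Finally, suppose that $\Lambda>d/C_1$, so that $\lambda=\Theta(d)$. Use the same losses with $P=1$, $V_1=\mathcal W$, $b=d$ and $\kappa(w)=2w-\mathbf 1$. A perfect point always exists, and the reference run is the true run. The same computation gives the classical bound $\sqrt{\min\{d,T\}\,T}/23$, which suffices. $\blacksquare$

### 4.2 Random charts

Let $2J\le n$. A random *$(n,J)$-chart* is a partial map $\phi$ from $\{0,1\}^n$ to $\{0,1\}^J$, drawn as follows. Using a uniform permutation of $[n]$, form $2J$ disjoint *buckets* $G_{j,s}$, for $j\in[J]$ and $s\in\{0,1\}$, each of size $\lfloor n/2J\rfloor$. Draw independent uniform bits $a_{j,s}$ and put
$$\psi_{j,s}(w)=a_{j,s}\oplus\bigoplus_{i\in G_{j,s}}w_i .$$
The domain of $\phi$ consists of the points with $\psi_{j,0}(w)=\psi_{j,1}(w)$ for all $j$, and $\phi(w)_j$ is this common value. Every chart is onto. We write $\phi(H)$ for the image of the part of $H$ that lies in the domain.

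Let $H=\{w:c^\top w\le\theta\}$. Complementing a coordinate only changes the bits $a_{j,s}$ and preserves their law, so we may assume $c\ge0$. Call $\mu_{j,s}=\min_{i\in G_{j,s}}c_i$ the *cost* of a bucket. Then
$$\phi(H)=\Big\{u:\ \sum_{j,s}\mu_{j,s}\,\mathbf 1[u_j\ne a_{j,s}]\le\theta\Big\}.\tag{3}$$
In particular, charts map halfspaces to halfspaces.

We need two more properties. The first is that a subcube has a reasonable chance of surviving a chart.

**Lemma 5.** *Let $A$ be a positive integer with $\delta:=4e^{-A/4}\le1/2$. If $H$ contains an $AJ$-subcube, then with probability at least $\frac12e^{-\delta J}$ the set $\phi(H)$ contains a subcube of dimension at least $J/2$.*

**Proof.** A bucket misses all the free coordinates with probability at most $(1-AJ/n)^{\lfloor n/2J\rfloor}\le e^{-A/4}$. Call $j$ *deficient* if one of its two buckets does so. By Markov's inequality, with probability at least $1/2$ there are at most $\delta J$ deficient indices.

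Fix a point of the subcube. Given such buckets, it satisfies the constraints at all deficient indices with probability at least $2^{-\delta J}$. By flipping free coordinates we can then set $\psi_{j,0}$ and $\psi_{j,1}$ as we like at all other indices. $\blacksquare$

The second property is the key fact from Section 1.3.3.

**Lemma 6.** *There are absolute constants $0<c_0\le1\le C_0$ such that for $J\ge C_0$, every integer $1\le k\le c_0J$ and every halfspace $H$,*
$$\Pr[\phi(H)\ne\emptyset]\le2e^{C_0k^2/J}\,\Pr[\phi(H)\text{ contains a }k\text{-subcube}]+e^{-c_0J}.$$

We derive it from a statement about matchings. Each pair of a perfect matching $\mathcal M$ of $[2m]$ has a *left* (smaller) end and a *right* end. Let $O(\mathcal M)$ be the set of left ends. A *transversal* is a set containing exactly one end of each pair.

**Lemma 7.** *There are absolute constants $c_2,C_2>0$ such that the following holds for $m\ge C_2$ and every integer $1\le k\le c_2m$. Let $\mathcal M$ be a uniform perfect matching of $[2m]$, and let $\mathcal F$ be any family of $m$-subsets of $[2m]$. Then*
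$$\Pr[O(\mathcal M)\in\mathcal F]\le2e^{C_2k^2/m}\,\Pr[\mathcal M\text{ has a transversal in }\mathcal F\text{ with at least }k\text{ right ends}]+e^{-c_2m}.$$

**Proof (of Lemma 6).** Call $j$ *odd* if $a_{j,0}\ne a_{j,1}$. In (3), any other index can be given cost zero. At an odd index, $u_j$ selects which of the two buckets pays.

By Hoeffding's inequality, the number $m$ of odd indices is at least $J/4$ except with probability $e^{-J/8}$. Condition on the unordered family of the $2m$ buckets with odd indices. Number them by increasing cost, breaking ties by their smallest coordinate. Their pairing is then a uniform perfect matching $\mathcal M$ of $[2m]$.

Let $\mathcal F$ consist of the $m$-sets of total cost at most $\theta$. Then $\phi(H)\ne\emptyset$ exactly when $O(\mathcal M)\in\mathcal F$. If a transversal in $\mathcal F$ has $k$ right ends, then replacing any of them by their left ends does not increase the cost. In that case $\phi(H)$ contains a $k$-subcube. Apply Lemma 7 and average. $\blacksquare$

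**Proof (of Lemma 7).** Put $r=500k$, and take $c_2$ small enough that $r\le m/8$. Let $I$ be the set of integers in $[m/2,3m/2]$. Call a pair $x<y$ *short* if $x,y\in I$ and $y-x\le r$. There are between $rm/2$ and $rm$ short pairs.

For an $m$-set $O$ with indicator $\chi$, put
$$h(x)=\sum_{y>x}(1-2\chi_y).$$
For $o\in O$, let $s_-(o)$ and $s_+(o)$ count the points outside $O$ that form a short pair with $o$ and lie below and above $o$, respectively. Call $O$ *typical* if
$$h\ge m/4\ \text{ on }I\qquad\text{and}\qquad\sum_{o\in O}s_-(o)\ge rm/50=10km .$$

*Step 1: $O(\mathcal M)$ is usually typical.* For $O=O(\mathcal M)$, the number $h(x)$ counts the pairs of $\mathcal M$ with exactly one end above $x$. For $x\in I$ its mean is $x(2m-x)/(2m-1)\ge3m/8$.

For a short pair $x<y$, the probability that $x$ is a right end and $y$ is a left end is
$$\frac{x-1}{2m-1}\cdot\frac{2m-y}{2m-3}\ge\frac1{20}.$$
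So $\sum_os_-(o)$ has mean at least $rm/40$.

Generate $\mathcal M$ from a uniform permutation. A transposition changes $\chi$ in at most four places. It therefore changes $h(x)$ by at most $8$ and $\sum_o s_-(o)$ by at most $8r$. By Lemma 2(b) and a union bound, $O(\mathcal M)$ is typical except with probability $e^{-c_2m}$, for suitable $c_2$ and $C_2$.

*Step 2: two counts.* Fix a typical set $O$ that is the set of left ends of some matching. Choosing partners for its elements in decreasing order shows that exactly $\prod_{o\in O}h(o)$ matchings have $O(\mathcal M)=O$. In particular $h\ge1$ on $O$.

Let $O'(\mathcal M)$ be the transversal that takes the right end of each short pair of $\mathcal M$ and the left end of every other pair. We generate a matching with $O'(\mathcal M)=O$ as follows. Go through $O$ in decreasing order. Match $o$ to a uniformly random unused point outside $O$ that is either

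- above $o$ and does not form a short pair with it, or
- below $o$ and forms a short pair with it (a *downward* step).

Put $\delta(o)=s_-(o)-s_+(o)$. Each earlier step has used one point, so there are at least $h(o)+\delta(o)$ choices. This number is positive, since $\delta=0$ outside $I$ and $|\delta|\le r\le h/2$ on $I$. The process therefore never gets stuck, and each outcome has probability at most $1/\prod_o(h(o)+\delta(o))$.

A point below $o$ can only have been used by an earlier downward step. So, while fewer than $k$ downward steps have occurred, step $o$ is downward with conditional probability at least $\max\{s_-(o)-k,0\}/m$. These bounds are deterministic and sum to at least $9k$. Couple the steps with independent Bernoulli variables having these means. Chebyshev's inequality then shows that at least $k$ downward steps occur with probability at least $1/2$.

Hence at least $\frac12\prod_o(h(o)+\delta(o))$ matchings have $O'(\mathcal M)=O$ and at least $k$ short pairs.

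*Step 3: comparing the counts.* Let $g=1/h$ on $I$, so that $0<g\le4/m$. Summing over short pairs $x<y$,
$$\sum_{o\in O}\frac{\delta(o)}{h(o)}=\sum\big[\chi_y(1-\chi_x)g(y)-\chi_x(1-\chi_y)g(x)\big]=\Sigma_1-\Sigma_2,$$
where
$$\Sigma_1=\sum\big[\chi_yg(y)-\chi_xg(x)\big],\qquad\Sigma_2=\sum\chi_x\chi_y\big(g(y)-g(x)\big).$$

For each fixed distance $y-x=j\le r$, the terms of $\Sigma_1$ telescope to at least $-4j/m$. So $\Sigma_1\ge-4r^2/m$. For a short pair we have $|h(x)-h(y)|\le r$, and hence $|g(y)-g(x)|\le16r/m^2$. So $\Sigma_2\le16r^2/m$. Also $\sum_o(\delta(o)/h(o))^2\le16r^2/m$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
$$\prod_o\big(h(o)+\delta(o)\big)\ge e^{-36r^2/m}\prod_oh(o).$$

Sum over the typical sets $O\in\mathcal F$ that are sets of left ends. Distinct sets $O$ yield distinct matchings in Step 2, because $O'$ is a function of the matching. Each of these matchings has a transversal in $\mathcal F$ with at least $k$ right ends. Together with Step 1, this proves the lemma. $\blacksquare$

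### 4.3 Proof of Lemma 4

*Parameters.* Take $c_0,C_0$ from Lemma 6. Fix an integer $A$ with $4e^{-A/4}\le c_0/8$, and put
$$K=4C_0A^2+2,\qquad\rho=\max\{C_0,\;16K/c_0,\;(4A/c_0)^2\}.$$
Let $n_0=d$ and $n_1=\lfloor d/2\rfloor$. For $i\ge1$ define
$$\Lambda_i=2^i\Lambda,\qquad\rho_i=n_i/\Lambda_i,\qquad n_{i+1}=\big\lceil\sqrt{n_i\Lambda_i}\,\big\rceil,\qquad k_i=An_{i+1}.$$
For large $C_1$ we have $\rho_1\ge\rho$. Let $L$ be the largest index with $\rho_1,\dots,\rho_L\ge\rho$. Since $\rho_{i+1}\le\sqrt{\rho_i}$, we have $2^{L-1}\le\log_2\rho_1$. For $1\le i\le L$ the choice of constants gives
$$n_i\ge C_0,\qquad 2n_i\le n_{i-1},\qquad k_i\le c_0n_i/2,\qquad k_i^2/n_i\le4A^2\Lambda_i,\qquad e^{\Lambda_i}\ge d^2 .$$
Also $k_L\ge\sqrt\rho\,\Lambda_L\ge8\Lambda$, so $2^{k_L}\ge e^{4\Lambda}$.

Finally, put
$$R_i=\lceil e^{3K\Lambda_i}\rceil,\qquad P_i=\Big\lfloor\frac{c_0\rho_i}{16K}\Big\rfloor,\qquad M_{i,j}=\lceil e^{c_0n_i/4}\rceil\,R_i^{P_i-j}\quad(1\le j\le P_i).$$
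Then $P_i\ge1$ and $R_i^{P_i}\le e^{c_0n_i/4}$. Hence $e^{c_0n_i/4}\le M_{i,j}\le e^{c_0n_i/2}$.

*The construction.* Build a tree of depth $L$. A node at depth $i-1$ has $M_{i,j}$ children with label $j$, for each $j\in[P_i]$. Every node at depth $i$ carries an independent $(n_{i-1},n_i)$-chart. Let $\Phi_v$ be the composition of the charts on the path from the root to $v$.

Index the layers by the label sequences $p=(j_1,\dots,j_L)$ in lexicographic order. Let $V_p$ be the union of the domains of $\Phi_v$ over the leaves $v$ with label sequence $p$. Since charts are onto, $|V_p|\ge2^{n_L}\ge e^{4\Lambda}$.

*The number of layers.* We have $P=\prod_iP_i\le\prod_i\rho_i\le\rho_1^2\le d^2$. In the other direction, $\rho_i\ge(n_i/n_{i+1})^2$ and $n_{L+1}<\rho\,2^{L+1}\Lambda$, so
$$P\ge\Big(\frac{c_0}{32K}\Big)^L\Big(\frac{n_1}{n_{L+1}}\Big)^2\ge\Big(\frac{c_0}{128K}\Big)^L\Big(\frac{n_1}{2\rho\Lambda}\Big)^2 .$$
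As $2^L\le2\log_2(d/\Lambda)$, this is the required bound for large $C_1$.

*Current and later nodes.* Fix $p=(j_1,\dots,j_L)$. A node is *current* if its label sequence is a prefix of $p$; this includes the root. A node at depth $i$ is *later* if its parent is current and its label exceeds $j_i$.

Let $\mathcal G$ consist of all charts except those of later nodes and their descendants. Then $\mathcal G$ determines $V_1,\dots,V_p$. Moreover, $U_p$ lies in the union of the domains of $\Phi_v$ over the later nodes $v$.

Let $H\subseteq\{0,1\}^d$ be a halfspace. By (3), every $\Phi_v(H)$ is a halfspace. Call $v$ *touched* if $\Phi_v(H)\ne\emptyset$. Call a node $v$ at depth $i\ge1$ *rich* if $\Phi_v(H)$ contains a $k_i$-subcube.

*A good event.* Consider a current node $v$ at depth $i-1<L$, and write $M=M_{i,j_i}$. Given $\Phi_v$, let $\pi$ and $\pi'$ be the probabilities that a given child of $v$ is rich and touched, respectively. If $M\pi<2d^2$, then Lemma 6 gives
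$$M\pi'\le4d^2e^{4C_0A^2\Lambda_i}+Me^{-c_0n_i}\le\tfrac18e^{K\Lambda_i}.\tag{4}$$
Let $\mathcal E$ be the event that for every such $v$ and every halfspace $H$:

- **(a)** if $M\pi\ge2d^2$, then $v$ has a rich current child;
- **(b)** if $M\pi<2d^2$, then $v$ has at most $e^{K\Lambda_i}$ touched current children.

Given $\Phi_v$, only one of the two conditions applies to a given $H$. It fails with probability at most $e^{-2d^2}$: for (a) by independence of the children, and for (b) by (4) and Lemma 2(a).

Since $\sum_{i=1}^L n_i\le d$, there are at most $(L+1)e^{d/2}\le e^d$ current nodes. Hence
$$\Pr[\mathcal E^c]\le e^{d+d^2-2d^2}\le e^{-\Lambda}.$$
The event $\mathcal E$ is determined by $\mathcal G$.

*Richness reaches the leaves.* Assume $\mathcal E$, and let $v$ be a rich current node at depth $i-1\in[1,L-1]$. Then $\Phi_v(H)$ contains an $An_i$-subcube. Since $k_i\le n_i/2$, Lemma 5 gives $\pi\ge\frac12e^{-c_0n_i/8}$. Thus
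$$M\pi\ge\tfrac12e^{c_0n_i/8}\ge\tfrac12e^{2K\Lambda_i}\ge2d^2,$$
and by (a), $v$ has a rich current child. Repeating this argument, any rich current node yields a rich current leaf. A rich current leaf implies $|H\cap V_p|\ge2^{k_L}\ge e^{4\Lambda}$.

*Conclusion.* We may take the extra randomness in the statement to be independent of the whole tree. Condition on it and on $\mathcal G$, so that $H$ is fixed. Suppose that $\mathcal E$ holds and that $|H\cap V_p|<e^{4\Lambda}$.

Then no current node is rich. By (a), every current non-leaf node has $M\pi<2d^2$, so (4) and (b) apply to it. Only touched nodes have touched children. Hence the number of touched current nodes at depth $i-1$ is at most
$$e^{K(\Lambda_1+\dots+\Lambda_{i-1})}\le e^{K\Lambda_i}.$$

Each of them has at most $2M/R_i$ later children, whose charts are independent of $\mathcal G$. By (4), the conditional probability that some later node is touched is at most
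$$\sum_{i=1}^Le^{K\Lambda_i}\cdot\frac2{R_i}\cdot\frac{e^{K\Lambda_i}}8\le\sum_{i\ge1}e^{-\Lambda_i}\le e^{-\Lambda}.$$
Adding $\Pr[\mathcal E^c]$ proves (1). $\blacksquare$

## 5 Implications to Non-convex Games

Let $F:\mathcal W\times\mathcal W\to[-1,1]$ be a zero-sum game in which $x$ minimizes and $y$ maximizes. An algorithm may evaluate $F$, and it may request either player's linearly perturbed best response to a list of opposing actions. It outputs mixed strategies $\mu,\nu$, whose *gap* is $\max_yF(\mu,y)-\min_xF(x,\nu)$.

Letting both players run FTPL as in [1], with the regret bound of [6], gives any constant expected gap after $O(d^2)$ calls. The next theorem shows that among polynomial-time algorithms this is optimal up to logarithmic factors. It also shows that parallel calls help very little.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $Q\ge d\ge2$ and $\lambda=\min\{d,\ln Q\}$. Suppose that an algorithm makes at most $Q$ calls, which together name at most $Q$ actions. Suppose also that the calls come in $B$ batches, each depending only on the answers to earlier batches and on the algorithm's coins. If the expected gap is at most $1/2$ on every game with a pure equilibrium, then*
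$$B+1\ge\frac{(d/\lambda)^2}{C\ln^C(ed/\lambda)}.$$

The proof is in the appendix.

## 6 Discussion

Linear perturbations make online learning on the cube tractable, but not as economical with data as statistical learning. With a polynomial budget, the online sample complexity is nearly quadratic in $d$ while the statistical one is linear. Further calls close this gap only at a logarithmic rate.

Our two bounds match up to a constant when $\log Q=\Omega(d)$. In general they differ by a power of $\log(d/\log Q)$, because each level of the tree loses a constant factor. We do not know whether this factor can be removed. Our results concern the binary encoding used in [1]; a redundant encoding of the experts gives a different oracle, to which we make no claim that the lower bound extends. We also do not know whether $(d/\log Q)^2$ batches suffice in Theorem 2 for superpolynomial $Q$.

## A Omitted Proofs

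**Proof (of Theorem 2).** Let $\Lambda=2\ln Q$. If $\Lambda>d/C_1$, the claim is trivial for large $C$. Otherwise draw the layers of Lemma 4 and set
$$F(x,y)=\mathrm{sgn}\big(\mathrm{rank}(y)-\mathrm{rank}(x)\big).$$
Any pair of points of $V_P$ is a pure equilibrium. Responding with a point of $V_P$ on each side shows that the gap of $(\mu,\nu)$ is at least $1-\mu(V_P)$. Suppose for contradiction that $B+1<P$.

Define a reference run in which batch $j$ is answered from the game with the layers after $V_{j+1}$ deleted. The calls of batch $j$ then depend on the layers only through $V_1,\dots,V_j$. Their answers depend on the layers only through $V_1,\dots,V_{j+1}$. By (1), except with probability $2(3Q+1)e^{-\Lambda}\le8/Q$, all of the following hold in the reference run:

1. Every action first named in batch $j$ lies outside $U_j$.
2. Every best response returned in batch $j$ lies outside $U_{j+1}$.
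3. For every best-response call in batch $j$ with perturbation $\sigma$, no point of $U_{j+1}$ strictly precedes the first point $z$ of $V_{j+1}$ in the $\sigma$-order.
4. An action drawn from the output $\mu$ lies outside $U_{B+1}$.

By the first property, all actions named in batch $j$ have rank at most $j$, so value calls agree with the true game. Against these actions, a point outside $U_{j+1}$ has the same payoffs in both games. A point of $U_{j+1}$ has the same true payoffs as $z$ has in the reference game.

As in Section 4.1, the second and third properties now imply that the best responses agree as well. So the true run equals the reference run. Since $V_P\subseteq U_{B+1}$, the fourth property gives $\mathbb E\,\mu(V_P)\le8/Q$. This is less than $1/2$, because $Q\ge d$ and $d$ is large. The expected gap thus exceeds $1/2$, a contradiction. Hence $B+1\ge P$. $\blacksquare$
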